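# Scheduled Aggregation Weights over Unreliable Links: A Nonnegativity Barrier and How Signed Weights Break It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhai et al. accelerate decentralized machine learning (DML) over randomly failing links by optimizing one symmetric, nonnegative weight matrix. This paper studies how much more their fusion rule can deliver when the symmetric weights follow a schedule fixed in advance. Failures are symmetric and independent across links and rounds, their probabilities are known, and we count the rounds needed to halve the root-mean-square disagreement. If every link fails with probability at least $w$, nonnegative schedules improve on the optimal static guarantee by at most a factor $O(1/w)$. On a ring of $N$ devices with failure probability $w\le 1/2$ and weights at least $-\kappa$, where $0\le\kappa\le1$, the optimal number of rounds is
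$$N+\frac{wN^2}{1+N\sqrt{w\kappa}}$$
up to polylogarithmic factors. Weights no smaller than $-1/\log N$ therefore turn quadratic time into nearly linear time. With unrestricted real weights and success probabilities bounded below by a constant, $D(\log N)^{O(\log\log N)}$ rounds suffice on every graph of diameter $D$, which is optimal up to a factor $N^{o(1)}$. These schedules use no momentum, stored messages or retransmissions. We also derive upper and lower bounds for learning.

## I. Introduction

In decentralized machine learning (DML), devices train a common model by alternating gradient steps with weighted averaging among neighbors. Slow averaging lets the local models drift apart. Satellite constellations are a demanding case, since their communication graphs are sparse and their links fail often.

### A. Motivation and Challenges

Zhai et al. [1] consider a protocol in which a device substitutes its own model for any model that it fails to receive. They bound the training error through the second moment of the mixing matrix, and they optimize a static, symmetric, nonnegative weight matrix. Their application is an orbital plane in which interference makes every link fail with probability at least $0.05$.

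Chebyshev acceleration appears in [1] only inside the weight optimizer, where it acts on the expected mixing matrix. On reliable links it could also accelerate the mixing of the models, because a Chebyshev polynomial factors into a sequence of weight matrices. This raises the question studied here: *how far can a predetermined sequence of weights improve on the static design when links fail?*

A fast schedule for reliable links depends on cancellation between rounds. One lost message destroys the cancellation, and later rounds may amplify the error. The fusion rule keeps no record of past failures, so the schedule must correct errors without knowing where they occurred.

### B. Related Work

Static weights, including negative ones, were optimized by Xiao and Boyd [2] and, for random links, by Jakovetić et al. [3]. Olshevsky and Tsitsiklis [4] proved a quadratic lower bound on the line for smooth, time-invariant, memoryless averaging.

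The closest work on schedules is that of Hendrickx et al. [5]. They study memoryless updates with predetermined real weights on reliable links. In that setting, twice the radius of the graph suffices with nonsymmetric weights, and $N-1$ symmetric rounds suffice on a path. Olesker-Taylor and Zanetti [6] give a similar diameter bound for time-inhomogeneous Markov chains. Fainman and Vlaski [7] analyze learning with deterministic sequences that average only approximately. These results do not cover random failures. Kouachi et al. [8] compute the rate of periodic gossip on a line, including the effect of failures.

Other accelerated methods store additional state. Examples are polynomial filtering [9], accelerated randomized gossip [10], and recent methods for slowly varying networks [11]. To our knowledge, no subquadratic bound was known for predetermined, symmetric, memoryless mixing on a ring with a constant failure probability.

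Our proofs borrow several ideas. Theorem 1 adapts Gao's union bound for products of projections [12], [13]. The ring lower bound uses Davies' exponential weights [14]. The constructions draw on persistent motion along a path [15], multigrid W-cycles [16], restoring stages for unreliable components [17], and heavy-path decomposition [18]. Theorem 4(a) follows the standard analysis in [19].

### C. Contribution

For independent, symmetric link failures, we obtain the following results.

- *A barrier for nonnegative weights:* If every link fails with probability at least $w$, no schedule from the feasible set of [1] improves its optimal spectral guarantee by more than a factor $O(1/w)$.
- *The trade-off on a ring:* For a common failure probability $w\le1/2$, we determine the optimal halving time as a function of the permitted negativity, up to polylogarithmic factors.
- *Near-diameter mixing on every graph:* If the success probabilities are bounded below by a constant, unrestricted signed schedules come within a factor $N^{o(1)}$ of the diameter.
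- *Consequences for learning:* On a ring with fixed $w>0$ and a small learning rate $\eta$, the worst-case error due to data heterogeneity is at least of order $\eta^2N^4$ for all nonnegative schedules. Slightly negative weights reduce it to $\tilde O(\eta^2N^2)$.

Section II gives the model and Section III states the theorems. Section IV constructs the schedules, Section V compares the classes of weights, and Section VI concludes. The remaining proofs are in the appendices.

**Notation:** $J_n=\mathbf 1\mathbf 1^\top/n$ and $J=J_N$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. A bar over a random matrix denotes its expectation. We write $\log$ for $\log_2$. The constants $c,C>0$, and those hidden in $O(\cdot)$, are absolute unless a parameter is declared fixed. A tilde hides powers of $\log N$.

## II. System Model

### A. Model Fusion over Unreliable Links

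The devices form a connected graph with $N\ge4$ vertices. The indicator $m_e^{(t)}$ equals one if link $e$ works, in both directions, in round $t$. Its mean is $q_e>0$. Each link has a real weight $a_e^{(t)}$, and device $i$ applies the fusion rule of [1]:
$$x_i\leftarrow x_i+\sum_{e=\{i,j\}}a_e^{(t)}m_e^{(t)}(x_j-x_i).\tag{1}$$
For $e=\{i,j\}$, let $B_e$ be the symmetric matrix with $x^\top B_ex=(x_i-x_j)^2$. The weight matrix, Laplacian and mixing matrix of round $t$ are
$$A_t=I-\sum_e a_e^{(t)}B_e,\qquad Q_t=\sum_e a_e^{(t)}m_e^{(t)}B_e,\qquad P_t=I-Q_t.$$
The *ring with failure probability $w$* is the $N$-cycle with $q_e=1-w$ on every link. It is a nearest-neighbor idealization of an orbital plane.

### B. Matrix-Form View of Weight Schedules

Let $\mathcal S_\kappa$ be the set of weight matrices whose entries, including the diagonal, are all at least $-\kappa$. Thus $\mathcal S_0$ is the feasible set of [1], and $\mathcal S_\infty$ permits all real weights.

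A *schedule* is a deterministic sequence $A_1,\dots,A_T$, which may depend on the graph and on the $q_e$. Its product $\Phi=P_T\cdots P_1$ satisfies $\Phi J=J\Phi=J$ in every realization. For a random matrix $X$, define
$$\|X\|_{\rm ms}=\max_{\|x\|=1}\big(\mathbb E\|Xx\|^2\big)^{1/2}.$$
This norm is submultiplicative over independent factors, and $\|\bar X\|\le\|X\|_{\rm ms}\le(\mathbb E\|X\|_F^2)^{1/2}$.

A schedule is *halving* if $\|\Phi-J\|_{\rm ms}\le1/2$. Repeating it $k$ times gives error at most $2^{-k}$. Let $\tau_\kappa$ be the least length of a halving schedule in $\mathcal S_\kappa$.

For one round, $\|P-J\|_{\rm ms}^2$ is exactly the objective $\rho(\overline{P^2})$ of [1]. We denote the optimal static gap by
$$\gamma=1-\min_{A\in\mathcal S_0}\rho(\overline{P^2}).$$

### C. Learning with a Schedule

The devices minimize $\mathcal L=\frac1N\sum_i\mathcal L_i$ from a common initial model. Training proceeds in periods of $p$ rounds. In each period, a device computes $p$ stochastic gradients at the model it held when the period began. It applies (1) for $p$ rounds and then subtracts $\eta$ times the sum of the gradients. The case $p=1$ is the protocol of [1]. Let $\hat x_k$ be the average model after $k$ periods.

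## III. Analysis of Scheduled Mixing

**Assumption 1 (Independent Links).** The $m_e^{(t)}$ are independent across links and rounds, and independent of the data.

**Assumption 2 (Regular Losses).** Each $\nabla\mathcal L_i$ is $L$-Lipschitz, $\|\nabla\mathcal L_i-\nabla\mathcal L\|\le\delta$ everywhere, and $\mathcal L\ge\mathcal L^*$. Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

Assumption 1 holds throughout. Assumption 2 is needed only for Theorem 4.

**Theorem 1 (Nonnegativity Barrier).** On any graph with $q_e\le1-w$ for all $e$, where $w>0$,
$$\frac{w}{4\gamma}\le\tau_0\le\frac3\gamma .$$
A static schedule achieves the upper bound.

*Proof.* See Appendix A. ∎

**Theorem 2 (Trade-off on the Ring).** On the ring with failure probability $w\in[0,1/2]$, for every $\kappa\in[0,1]$,
$$cF\le\tau_\kappa\le F(\log N)^C,\qquad\text{where}\quad F=N+\frac{wN^2}{1+N\sqrt{w\kappa}}.$$

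*Proof.* See Appendix B for the lower bound and Section IV-E for the upper bound. ∎

Since $\gamma=\Theta(N^{-2})$ on this ring, the factor $w$ in Theorem 1 is tight up to logarithms for $1/N\le w\le1/2$.

**Theorem 3 (Near-Diameter Mixing).** On any graph of diameter $D$ with $q_e\ge q>0$ for all $e$,
$$\frac{D}{1+\log N}\le\tau_\infty\le D\left(\frac{\log N}{q}\right)^{C\log\log N}.$$

*Proof.* See Section IV-E. ∎

**Theorem 4 (Learning).**

(a) Under Assumption 2, suppose every period uses a halving schedule of length $p$, and $0<\eta pL\le1/4$. Then
$$\frac1K\sum_{k<K}\mathbb E\|\nabla\mathcal L(\hat x_k)\|^2\le\frac{2(\mathcal L(\hat x_0)-\mathcal L^*)}{\eta pK}+\frac{\eta L\sigma^2}{N}+8\eta^2L^2(p\sigma^2+2p^2\delta^2).$$

(b) On the ring with failure probability $w\in(0,1/2]$, there are an initial model and scalar losses satisfying Assumption 2 with $\sigma=0$ for which the following holds. For every $p$, every infinite schedule in $\mathcal S_0$, and every $\eta$ with $0<\eta pL\le1$,
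$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E|\mathcal L'(\hat x_k)|^2\ge c\,\delta^2\min\{1,\eta LwN^2\}^2 .$$

*Proof.* See Appendix C. ∎

## IV. Design of Aggregation Schedules

We build schedules on growing sets of devices, using only links inside each set. Schedules on disjoint sets run in parallel, padded with idle rounds. For a random $n\times n$ matrix $X$, and a schedule on $n$ devices with product $\Phi$, put
$$|X|_*=\max_{i,j}(\mathbb EX_{ij}^2)^{1/2},\qquad \operatorname{err}(\Phi)=n\,|\Phi-J_n|_* .$$
Minkowski's inequality gives $|XY|_*\le n|X|_*|Y|_*$ for independent $X$ and $Y$. Hence $k$ repetitions of a schedule have error at most $\operatorname{err}(\Phi)^k$. Moreover,
$$\|\Phi-J_n\|_{\rm ms}\le\operatorname{err}(\Phi)\le n\|\Phi-J_n\|_{\rm ms}.\tag{2}$$

### A. Nonnegative Mixing on Paths

A working link of weight one swaps two values. Alternating swaps carry a value about $1/w$ hops before a failure turns it around.

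**Lemma 1.** A path of $\ell\ge2$ devices with failure probability $w\le1/2$ has a halving schedule in $\mathcal S_0$ of length $O((\ell+w\ell^2)\log\ell)$.

*Proof.* Label the devices along the path by $0,1,-1,2,-2,\dots$ in $\mathbb Z_\ell$. Let $R_k$ be the permutation matrix of $z\mapsto k-z$. The two alternating matchings of the path consist of the transpositions of $R_1$ and of $R_0$.

Put $K=\min\{\ell,\lfloor1/w\rfloor\}\ge2$, with $K=\ell$ if $w=0$. For $1\le k\le K$, a *phase of type $k$* has $k$ rounds, which use the matchings $R_1,R_0,R_1,\dots$. The weights are $1$ in the first $k-1$ rounds and $1/2$ in the last.

Without failures, the value starting at $z$ is at $z-j$ after $2j$ swap rounds, and at $1+j-z$ after $2j+1$. The last round therefore averages the values that started at distinct $z,z'$ with $z+z'=k$.

With failures, the first $k-1$ rounds still permute the values. Each such pair still meets and is averaged with probability at least $(1-w)^{2K}\ge1/16$. Averaging it lowers $\|x\|^2$ by $(x_z-x_{z'})^2/2$, and no averaging raises $\|x\|^2$. So the expected decrease during the phase is at least $x^\top(I-R_k)x/32$.

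In the Fourier basis, the singular values of $\frac1K\sum_{k=1}^KR_k$ on $\mathbf 1^\perp$ have the form
$$\frac{|\sin K\phi|}{K\sin\phi}=\Big|\frac1K\sum_{k=1}^K\cos\big((K+1-2k)\phi\big)\Big|,\qquad \frac\pi\ell\le\phi\le\frac\pi2 .$$
If $\phi\ge\pi/K$, the left side is at most $1/2$. Otherwise the sum is nonnegative, and the inequality $\cos y\le1-2y^2/\pi^2$ for $|y|\le\pi$ bounds the right side by $1-2(K^2-1)\phi^2/(3\pi^2)$. Both bounds are at most $1-K^2/(2\ell^2)$.

After $r$ phases with independent uniform types, we thus have
$$\mathbb E\|\Phi-J_\ell\|_F^2\le\ell\Big(1-\frac{K^2}{64\ell^2}\Big)^r.$$
Some fixed sequence of types does at least as well. Taking $r=O((\ell/K)^2\log\ell)$ gives a halving schedule of length $O((\ell^2/K)\log\ell)$. ∎

### B. Accurate Dilations from Unreliable Links

Repeating a small weight makes the effect of a link nearly deterministic.

**Lemma 2.** Let $q_e\ge q$, $s>0$ and $\xi,\kappa\in(0,1]$. For any positive integer
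$$k\ge\max\Big\{\frac{8\ln^2s}{q\xi^2},\ \frac{|\ln s|}{q\kappa}\Big\},$$
there is a $k$-round schedule in $\mathcal S_\kappa$ on the link $e$ with product $I-\frac{1-Z}2B_e$, where $\mathbb EZ=s$ and $\operatorname{Var}Z\le\xi^2s^2$.

*Proof.* Put $y=(\ln s)/k$. Then $|y|\le1$, so $|e^{\pm y}-1|\le2|y|$. In every round use the weight $a=(1-e^y)/(2q_e)$, which satisfies $|a|\le\kappa$. The sum of the two values is preserved, and their difference is multiplied by $Z=\prod_t(1-2am_e^{(t)})$. Each factor has mean $e^y$ and variance at most $(1-e^y)^2/q$. Thus $\mathbb EZ=s$ and
$$\mathbb E(Z/s)^2\le(1+4y^2/q)^k\le e^{\xi^2/2}\le1+\xi^2 .\qquad∎$$

We call this schedule a *dilation by $s$ with precision $\xi$*. In expectation, it moves the amount $\frac{1-s}2(x_u-x_v)$ from the endpoint $u$ to the endpoint $v$.

### C. Recursive Merging of Paths

Three dilations can move the whole imbalance between two averaged paths across the link that joins them.

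**Lemma 3.** Let two adjacent subpaths have sizes $n_1,n_2\in[\ell,2\ell]$, where $\ell\ge2$, and schedules with $\operatorname{err}\le\varepsilon\le1$. Let $\{u,v\}$ join them, with $v$ in the second subpath, and let $v'$ be the other neighbor of $v$. Perform the following steps, with all dilations at precision $\xi\le1$.

1. Run both schedules.
2. Dilate $\{u,v\}$ by $1/2$, then $\{v,v'\}$ by $9$, then $\{u,v\}$ by $s=4n_1n_2/(n_1+n_2)$.
3. Run both schedules again.

The resulting schedule on the union has $\operatorname{err}\le C_0(\varepsilon+\xi)$, for an absolute constant $C_0\ge1$.

*Proof.* Let $n=n_1+n_2$. Let $\Pi$ be the matrix that averages each subpath exactly, and let $G=I+H$ be the product of step 2.

We first show that $\Pi\bar G\Pi=J_n$. By independence, $\bar G$ is the product of the three expected dilations. Apply it to a vector that is constant on each subpath, with $x_u-x_v=d$.

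- The first dilation moves $d/4$ from $u$ to $v$. This leaves $x_u-x_v=d/2$ and $x_v-x_{v'}=d/4$.
- The second moves $d$ from $v'$ to $v$. This leaves $x_u-x_v=-d/2$.
- The third moves $(s-1)d/4$ from $u$ to $v$.

The total transfer between the subpaths is $sd/4=n_1n_2d/n$, which equalizes their means. Hence $J_n=\Pi+\Pi\bar H\Pi$.

The matrix $H$ is supported on a $3\times3$ block. Its entries are fixed multilinear polynomials in three independent dilation factors, whose means are $1/2$, $9$ and $s\le4\ell$. Each monomial has mean $O(\ell)$ and relative variance at most $(1+\xi^2)^3-1\le7\xi^2$. So $|H|_*=O(\ell)$ and $|H-\bar H|_*=O(\ell\xi)$.

Write the products of steps 1 and 3 as $X_1=\Pi+\Delta_1$ and $X_2=\Pi+\Delta_2$. Then $|\Pi|_*\le1/\ell$, $|\Delta_i|_*\le\varepsilon/\ell$ and $|X_i|_*\le2/\ell$. We have
$$X_2GX_1-J_n=\Delta_2X_1+\Pi\Delta_1+\Delta_2HX_1+\Pi H\Delta_1+\Pi(H-\bar H)\Pi .$$
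The factors in each term are independent. An entry of either of the first two terms is a sum of at most $4\ell$ products. An entry of any of the last three is a sum of at most nine. Every term therefore has $|\cdot|_*=O((\varepsilon+\xi)/\ell)$. Multiplying by $n\le4\ell$ proves the lemma. ∎

A merge doubles the size and roughly doubles the time, but it also multiplies the error by a constant. Correcting the error after every merge would cost a power of $N$. However, longer paths leave time for more precise dilations, so corrections can become increasingly rare.

**Lemma 4.** Consider a path of $n\le N$ devices with all $q_e\ge q$. Let $\kappa\in(0,1]$, and let $\ell_0$ be an integer with $2\le\ell_0\le n$. Suppose every subpath with size in $[\ell_0,2\ell_0]$ has a halving schedule in $\mathcal S_\kappa$ of length at most $U$. Then the whole path has one of length at most
$$\frac n{\ell_0}\Big(U+\frac1{q\kappa}\Big)(\log N)^C .$$

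*Proof.* Let $h=\lfloor\log(n/\ell_0)\rfloor$. Split the path into $2^h$ subpaths with sizes in $[\ell_0,2\ell_0]$, which form level $0$. Obtain level $j+1$ by merging consecutive pairs of level $j$ with Lemma 3.

Put $\beta=\log(2C_0)\ge1$ and $g_j=2\beta+j/2$. When merging level $j$, use precision $2^{-g_j}$. By Lemma 2, these dilations take $O(2^j\log^2N/(q\kappa))$ rounds.

We designate certain levels $j$ as *checkpoints*, where we ensure $\operatorname{err}\le2^{-g_j}$. By (2), $O(\log N)$ repetitions of the given schedules make level $0$ a checkpoint.

From a checkpoint $j$, perform $r=\lfloor g_j/(2\beta)\rfloor\ge1$ merges, stopping if level $h$ is reached. By Lemma 3 and induction, the error after $i\le r$ merges is at most
$$2^{\beta i-g_j}\le2^{-g_j/2}\le1/2.$$
At level $j+r$, replace each schedule by three repetitions of it, which have error at most $2^{-3g_j/2}$. Since $g_j/(4\beta)\le r\le g_j$,
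$$\Big(1+\frac1{8\beta}\Big)g_j\le g_{j+r}\le\frac32g_j .$$
The second inequality lets us take $j+r$ as the next checkpoint. The first shows that there are only $O(\log(h+2))$ checkpoints.

The schedule at level $h$ has $\operatorname{err}\le1/2$, so it is halving by (2). Let $T_j$ be the length at level $j$. Then $T_0=O(U\log N)$. Each merge adds $O(\log^2N/(q\kappa))$ to $T_j/2^j$, and each later checkpoint triples this ratio. The triplings contribute a total factor $(h+2)^{O(1)}$, which gives the bound. ∎

### D. Merging a Star of Clusters

In a general graph, we must merge many clusters of unequal sizes at once. We alternate one large step with many small steps, which damp the disturbance that the large step creates in the central cluster.

**Lemma 5.** Let $V_0,\dots,V_r$ be disjoint sets of devices, each with a halving schedule of length at most $U$, where $U,r\ge1$. Suppose each $V_i$ with $i\ge1$ is joined to $V_0$ by a link $e_i$ with $q_{e_i}\ge q$. Then the union has a halving schedule in $\mathcal S_\infty$ of length $O(Uq^{-4}\log^5N)$.

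*Proof.* Put $\mu_i=|V_i|$, $n=\sum_i\mu_i$, $\Lambda=n/\mu_0\le N$ and $f_i=\mathbf 1_{V_i}/\mu_i$. Let $\Pi$ average each $V_i$ exactly. A *$\theta$-round* gives weight $\theta\mu_i/q_{e_i}$ to each $e_i$ and zero to all other links.

*Step 1: Second moments with exact cluster averaging.* Let $x$ have zero sum and take the constant value $x_i$ on each $V_i$. A $\theta$-round followed by $\Pi$ maps $x$ to
$$x-\theta\sum_{i\ge1}\chi_i\mu_i(x_i-x_0)(f_i-f_0).$$
Here the $\chi_i=m_{e_i}/q_{e_i}$ are independent, with mean one and variance at most $1/q$. The expected map is $I-\theta S$, where $S=\sum_{i\ge1}\mu_i(f_i-f_0)(f_i-f_0)^\top$.

The vectors $x$ under consideration form a space of dimension $r$. On its subspace $\mathcal Y=\{x_0=0\}$, of dimension $r-1$, the matrix $S$ is the identity. Since $\operatorname{tr}S=r-1+\Lambda$, its eigenvalue on the orthogonal line is $\Lambda$. Write $x=y+z$ accordingly, and put $Y_1=\mathbb E\|y\|^2$ and $Y_2=\Lambda\,\mathbb E\|z\|^2$. Then
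$$\mathbb E\sum_{i\ge1}\mu_i(x_i-x_0)^2=\mathbb E\,x^\top Sx=Y_1+Y_2.$$

We have $\|f_i-f_0\|^2=1/\mu_i+1/\mu_0\le\Lambda/\mu_i$. Since $f_0\perp\mathcal Y$, the projection of $f_i-f_0$ onto $\mathcal Y$ has squared norm at most $1/\mu_i$. Adding the squared mean and the variance in each subspace gives
$$\begin{aligned}Y_1'&\le(1-\theta)^2Y_1+\theta^2(Y_1+Y_2)/q,\\ Y_2'&\le(1-\theta\Lambda)^2Y_2+\theta^2\Lambda^2(Y_1+Y_2)/q.\end{aligned}$$
Let $M_\theta$ be the nonnegative $2\times2$ matrix of this recursion.

*Step 2: A contracting cycle.* Put $\alpha=q/4$, $o=(1,1)^\top$ and $b=(0,1)^\top$. Using $(1-s)^2+2s^2/q\le1-2s+3s^2/q$, we obtain the entrywise bounds
$$M_\alpha o\le(1-\alpha)o+\tfrac34\alpha\Lambda^2b,\qquad M_{\alpha/\Lambda}\,o\le o,\qquad M_{\alpha/\Lambda}\,b\le\frac{\alpha}{4\Lambda^2}o+(1-\alpha)b .$$
Let $k=\lceil\ln(4N^2)/\alpha\rceil$. Iterating the last two bounds gives
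$$M_{\alpha/\Lambda}^k\,b\le\frac{o}{4\Lambda^2}+(1-\alpha)^kb\le\frac{o}{2\Lambda^2}.$$
Hence a cycle of one $\alpha$-round and $k$ $(\alpha/\Lambda)$-rounds satisfies
$$M_{\alpha/\Lambda}^kM_\alpha\,o\le(1-\alpha/2)\,o .$$
For a unit initial vector, $Y_1,Y_2\le N$. At all times, $\mathbb E\|x\|^2\le Y_1+Y_2$. So $O(q^{-1}\log N)$ cycles, containing $K=O(q^{-2}\log^2N)$ rounds in all, give
$$\|\Pi P_K\Pi\cdots\Pi P_1\Pi-J_n\|_{\rm ms}\le1/4 .$$

*Step 3: Implementing the cluster averages.* Put $\varepsilon=N^{-K}/(8(K+1))$. Replace each of the $K+1$ copies of $\Pi$ by $O(K\log N)$ repetitions of the cluster schedules, so that each replacement is within $\varepsilon$ of $\Pi$ in $\|\cdot\|_{\rm ms}$.

The weights in each $P_t$ are nonnegative and sum to at most $N/4$, so $\|P_t\|\le N$. Expanding the product of independent factors, we see that it changes by at most
$$N^K\big((1+\varepsilon)^{K+1}-1\big)\le1/4 .$$
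The resulting schedule is halving and has length $O(UK^2\log N)$. ∎

### E. Overall Schedules

*Upper bound in Theorem 2.* Ignore one link of the ring. If $N\sqrt{w\kappa}<1$, Lemma 1 gives length $O((N+wN^2)\log N)=O(F\log N)$.

Otherwise, take $\ell_0=\lceil(w\kappa)^{-1/2}\rceil\in[2,N]$. Lemma 1 supplies $U=O((\ell_0+w\ell_0^2)\log N)$. Lemma 4 with $q=1/2$ then gives length
$$\tilde O\Big(N\Big(1+w\ell_0+\frac1{\kappa\ell_0}\Big)\Big)=\tilde O\big(N+N\sqrt{w/\kappa}\big)=\tilde O(F).\qquad∎$$

**Algorithm 1: Schedule for a General Graph**

1. Take a breadth-first spanning tree. Join each non-leaf vertex to one child with a largest subtree. This partitions the tree into *heavy paths*.
2. Build a halving schedule on each heavy path by Lemma 4. Contract the paths to obtain a rooted tree of clusters.
3. Merge every cluster of even depth with its children by Lemma 5. Repeat until one cluster remains.

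*Proof of Theorem 3.* On a path of two to four devices, the constant weights $1/4$ give $0\preceq Q\preceq I$. Thus $\overline{P^2}\preceq I-\bar Q$, and $O(1/q)$ rounds are halving. Each heavy path has at most $D+1$ devices. Lemma 4, with $\ell_0=2$ and $\kappa=1$, therefore completes step 2 with length $\tilde O(D/q)$. Single devices need no schedule.

When one descends along a tree edge outside the heavy paths, the size of the subtree at least halves. So the tree of clusters has depth at most $\log N$. Each pass of step 3 changes the depth $d$ to $\lfloor d/2\rfloor$ and multiplies the length bound by $O(q^{-4}\log^5N)$. At most $1+\log\log N$ passes are needed, which proves the upper bound.

For the lower bound, take a halving schedule of length $T$, and let $k=1+\lfloor\log N\rfloor$. Then $\|\bar\Phi^k-J\|\le2^{-k}<1/N$, so every entry of $\bar\Phi^k$ is positive. Each round acts only along links, so $kT\ge D$. ∎

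## V. Comparison of Weight Designs

The comparisons in this section are analytical.

### A. An Orbital Ring

For a fixed failure probability $w\in(0,1/2]$, the optimal halving times are as follows.

| Symmetric weights | Rounds |
|---|---|
| Static, nonnegative, as in [1] | $\Theta(N^2)$ |
| Static, any signs | $\Theta(N^2)$ |
| Scheduled, nonnegative | $\Theta(N^2)$ |
| Scheduled, at least $-N^{-2b}$, for $0\le b\le1$ | $\tilde\Theta(N^{1+b})$ |
| Scheduled, at least $-1/\log N$ | $\tilde\Theta(N)$ |

The constant weights $1/4$ give the three quadratic upper bounds. For the static lower bound, note that a static halving schedule has $\|\bar P-J\|^T\le1/2$. Hence $0\preceq\bar Q\preceq2I$, and $\sum_ea_eq_e=\frac12\operatorname{tr}\bar Q\le N$. The first complex Fourier mode has Rayleigh quotient
$$\frac{4\sin^2(\pi/N)}N\sum_ea_eq_e\le\frac{4\pi^2}{N^2}$$
for $\bar Q$. So $\|\bar P-J\|\ge1-4\pi^2/N^2$, and $T=\Omega(N^2)$. The other entries follow from Theorem 2. Thus a speedup in order requires both time variation and negative weights.

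The separation carries over to learning. Let $\sigma=0$, $\eta\le1/(LN^2)$, and $N$ be large. By Theorem 4, every nonnegative schedule has worst-case long-run error $\Omega(\eta^2L^2\delta^2N^4)$. The schedule in the last row has error $\tilde O(\eta^2L^2\delta^2N^2)$.

### B. A Network with a Bottleneck

On a complete binary tree, one link separates two sets of at least $N/3$ devices each. Testing $\overline{P^2}\succeq I-2\bar Q$ on the centered indicator of one set gives $\gamma=O(1/N)$. For a fixed common failure probability in $(0,1)$, Theorems 1 and 3 yield
$$\tau_0=\Omega(N),\qquad\tau_\infty\le(\log N)^{O(\log\log N)}.$$

## VI. Conclusion

When every link fails with at least a constant probability, the optimal static gap of [1] determines, up to constants, the halving time of the best nonnegative schedule. Signed schedules remove this limit while keeping the same fusion rule. We determined the trade-off on rings up to polylogarithmic factors, and obtained near-diameter mixing on all graphs whose success probabilities are bounded below.

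The constructions are asymptotic, and we claim no gain at the size $N=22$ simulated in [1]. They are computed offline from the graph and the exact link probabilities. They also assume synchronized rounds and exact arithmetic, since intermediate values can be large. Whether the overhead in Theorem 3 can be made polylogarithmic remains open.

## Appendix A: Proof of Theorem 1

The following is a variant of Gao's inequality [12] for symmetric contractions.

**Lemma 6.** Let $w>0$, and let the symmetric matrices $S_t$ satisfy $0\preceq S_t\preceq2(1-w)I$. Then, for every $v$,
$$\|(I-S_T)\cdots(I-S_1)v-v\|^2\le\frac1{2w}\sum_tv^\top S_tv .$$

*Proof.* For $S=S_t$ and any $x$, we have $\|Sx\|^2\le2(1-w)x^\top Sx$. Completing the square gives
$$\|x-Sx-v\|^2-\|x-v\|^2\le-2w\,x^\top Sx+2v^\top Sx\le\frac{v^\top Sv}{2w}.$$
Sum this along the trajectory that starts at $v$. ∎

Repeating an optimal static matrix $T$ times gives $\|\Phi-J\|^2_{\rm ms}\le(1-\gamma)^T$. Hence $\tau_0\le\lceil(\ln4)/\gamma\rceil\le3/\gamma$.

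Now take a halving schedule of length $T$ in $\mathcal S_0$. Each $A_t$ is symmetric and stochastic, so
$$0\preceq\bar Q_t\preceq(1-w)(I-A_t)\preceq2(1-w)I.$$
Let $\lambda$ be the least eigenvalue of $\frac1T\sum_t\bar Q_t$ on $\mathbf 1^\perp$, with unit eigenvector $v$.

The static weights $\frac1{2T}\sum_ta_e^{(t)}$ are feasible, and their Laplacian satisfies $0\preceq Q\preceq I$ in every realization. For these weights $\overline{P^2}\preceq I-\bar Q$, so $\gamma\ge\lambda/2$. Since $\|\bar\Phi v\|\le1/2$, Lemma 6 gives
$$\frac14\le\|\bar\Phi v-v\|^2\le\frac{T\lambda}{2w}\le\frac{T\gamma}w.\qquad∎$$

## Appendix B: Lower Bound in Theorem 2

Take a halving schedule of length $T$ in $\mathcal S_\kappa$. Let $V$ be an arc of $\lceil N/4\rceil$ devices, and let $V'$ be the set of devices at distance at least $N/8$ from $V$. Then $|V'|\ge N/2-1\ge N/4$. Let $u$ and $u'$ be the indicators of these sets, scaled to unit norm. Since $\|\bar\Phi^3-J\|\le1/8$,
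$$u'^\top\bar\Phi^3u\ge\tfrac14-\tfrac18=\tfrac18.\tag{3}$$
In particular $3T\ge N/8$. This suffices if $w=0$ or $N<100$, so assume $w>0$ and $N\ge100$. Put
$$\theta=\max\{\sqrt{w\kappa},100/N\}\le1,\qquad\omega_i=e^{\theta\operatorname{dist}(i,V)},\qquad\|x\|_\omega^2=\sum_i\omega_ix_i^2 .$$

*Nonnegative rounds.* Consider a round in $\mathcal S_0$. For $e=\{i,j\}$, write $c_e=(1-w)a_e$ and $d_e=x_i-x_j$. Since $\sum_{e\ni i}c_e\le1-w$, Cauchy–Schwarz gives
$$\|\bar Qx\|_\omega^2\le(1-w)\sum_ec_e(\omega_i+\omega_j)d_e^2.$$
We also have the identity
$$2\sum_i\omega_ix_i(\bar Qx)_i=\sum_ec_e\big[(\omega_i+\omega_j)d_e^2+(\omega_i-\omega_j)(x_i+x_j)d_e\big].$$
Subtracting and completing the square in $d_e$, we obtain
$$\begin{aligned}\|\bar Px\|_\omega^2-\|x\|_\omega^2&\le\sum_ec_e\frac{(\omega_i-\omega_j)^2(x_i+x_j)^2}{4w(\omega_i+\omega_j)}\\&\le\sum_ec_e\frac{(\omega_i-\omega_j)^2}{4w\,\omega_i\omega_j}(\omega_ix_i^2+\omega_jx_j^2)\le\frac{\theta^2}w\|x\|_\omega^2 .\end{aligned}$$
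The second step is Cauchy–Schwarz. The third uses $(\omega_i-\omega_j)^2/(4\omega_i\omega_j)\le\sinh^2(\theta/2)\le\theta^2$.

*Signed rounds.* In $\mathcal S_\kappa$, the two link weights at a device are each at least $-\kappa$, and their sum is at most $1+\kappa$. Their positive parts therefore sum to at most $1+2\kappa$. So the weights $a_e^0=\max\{a_e,0\}/(1+2\kappa)$ define a round in $\mathcal S_0$, and $|a_e-a_e^0|\le2\kappa$.

Conjugate the expected Laplacian of $a-a^0$ by $\operatorname{diag}(\omega)^{1/2}$. Its absolute row and column sums are at most $4\kappa(1+e^{1/2})\le11\kappa$, and hence so is its spectral norm. Since $\kappa\le\theta^2/w$, every round satisfies
$$\|\bar P_tx\|_\omega\le(1+\theta^2/w+11\kappa)\|x\|_\omega\le e^{12\theta^2/w}\|x\|_\omega .$$

*Conclusion.* We have $\|u\|_\omega=1$, and $\omega_i\ge e^{\theta N/8}$ on $V'$. Thus (3) implies
$$\tfrac18\le\exp\big(-\theta N/16+36T\theta^2/w\big).$$
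Since $\theta N/32\ge\ln8$,
$$T\ge\frac{wN}{1152\,\theta}\ge\frac{c\,wN^2}{1+N\sqrt{w\kappa}}.$$
Together with $T\ge N/24$, this proves the bound. ∎

## Appendix C: Proof of Theorem 4

Put $h=\eta p$.

*(a)* The average of a device's $p$ gradients has variance at most $s^2=\sigma^2/p$. Let $\Xi_k=\frac1N\sum_i\mathbb E\|x_{i,k}-\hat x_k\|^2$. The fusion rounds of a period multiply the mean-square disagreement by at most $1/4$. The averaged gradients have mean-square distance at most $s^2+2\delta^2+2L^2\Xi_k$ from $\nabla\mathcal L(\hat x_k)$, and hence also from their own mean. Therefore
$$\Xi_{k+1}\le\tfrac12\Xi_k+2h^2(s^2+2\delta^2+2L^2\Xi_k).$$
Since $\Xi_0=0$ and $hL\le1/4$, we get $\Xi_k\le8h^2(s^2+2\delta^2)$ for all $k$.

Fusion preserves the average model. The conditional mean $g=\frac1N\sum_i\nabla\mathcal L_i(x_{i,k})$ of its update direction satisfies $\mathbb E\|g-\nabla\mathcal L(\hat x_k)\|^2\le L^2\Xi_k$. Smoothness, the identity $2\langle a,g\rangle=\|a\|^2+\|g\|^2-\|a-g\|^2$, and $hL\le1$ give
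$$\mathbb E\mathcal L(\hat x_{k+1})\le\mathbb E\mathcal L(\hat x_k)-\frac h2\mathbb E\|\nabla\mathcal L(\hat x_k)\|^2+\frac{hL^2}2\Xi_k+\frac{h^2Ls^2}{2N}.$$
Summing over $k<K$ proves (a).

*(b)* Let $v_i=\cos(2\pi i/N)$, so that $\sum_iv_i=0$ and $\|v\|^2=N/2$. Define the losses by
$$\mathcal L'(x)=\tfrac L4(3x+|x|),\qquad\mathcal L_i(x)=\mathcal L(x)-\delta v_ix,$$
and start all devices at zero. Assumption 2 holds, and $L|x|/2\le|\mathcal L'(x)|\le L|x|$. Let $\Phi_k$ be the product of period $k$. With $\mathcal L'$ applied entrywise, the vector of models obeys
$$x_{k+1}=\Phi_kx_k+h\big(\delta v-\mathcal L'(x_k)\big).\tag{4}$$

Put $H=1+\lfloor wN^2/(8\pi^2p)\rfloor$. Fix $k$, and let $\psi_j=(\bar\Phi_{k+H-1}\cdots\bar\Phi_{k+j})^\top v$ for $0\le j\le H$, so that $\psi_H=v$. These matrices are doubly stochastic, so $\|\psi_j\|_\infty\le1$.

Every round in $\mathcal S_0$ has $\sum_ea_e\le N/2$, and hence $v^\top\bar Q_tv\le(2\pi/N)^2\|v\|^2$. For $j\ge1$, the vector $\psi_j$ involves at most $wN^2/(8\pi^2)$ rounds. Lemma 6 then gives $\|\psi_j-v\|\le\|v\|/2$, so $\psi_j^\top v\ge N/4$. Unrolling (4),
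$$\mathbb E\,v^\top x_{k+H}=\mathbb E\,\psi_0^\top x_k+h\sum_{j=0}^{H-1}\psi_{j+1}^\top\big(\delta v-\mathbb E\mathcal L'(x_{k+j})\big).$$
With $\nu_k=\mathbb E\|x_k\|_1/N$, this implies
$$\nu_{k+H}+\nu_k+hL\sum_{j<H}\nu_{k+j}\ge h\delta H/4.$$
Averaging over $k$ gives
$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\nu_k\ge\frac{h\delta H}{4(2+hLH)}.\tag{5}$$

Finally, put $y_k=-\mathbb E\hat x_k$ and $b=3hL/4\in(0,1)$. Averaging (4) over the devices gives $y_{k+1}=(1-b)y_k+b\nu_k/3$. Thus
$$y_k=\frac b3\sum_{j<k}(1-b)^j\nu_{k-1-j},$$
and the lower limit of the time averages of $y_k$ is at least one third of the right side of (5). Since $\mathbb E|\mathcal L'(\hat x_k)|^2\ge L^2y_k^2/4$, Jensen's inequality bounds the quantity in (b) from below by
$$\frac{\delta^2}{576}\Big(\frac{hLH}{2+hLH}\Big)^2 .$$
The claim follows from $hH\ge\eta wN^2/(8\pi^2)$. ∎
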